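# Checking time consistency in risk-averse multistage stochastic programming: a complexity perspective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how hard it is to check whether a given risk-averse multistage linear program is time consistent. Homem-de-Mello and Pagnoncelli require that, at each node, *some* optimal policy remain optimal for the subproblem. They set aside the stronger requirement that *every* optimal policy do so, partly because it appears difficult to verify. We show that for their expected conditional CVaR, at any fixed rational level in $(0,1)$, the difficulty is the other way around. Contrary to their consistency theorem, the weak property can fail. Deciding it is NP-complete, already for a three-stage inventory problem with several products, and NEXP-complete when the data are stagewise independent and listed stage by stage. The strong property can be decided in time polynomial in the size of the scenario tree and its data, by testing one suitably chosen optimal policy. We then classify both problems on explicit trees for total-cost, separate, nested and expected conditional formulations, and for every spectral risk measure whose distortion can be evaluated exactly in polynomial time.

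**Keywords:** Stochastic programming; risk aversion; multistage; consistency; computational complexity

## 1 Introduction

A multistage stochastic program produces a plan for every contingency. When the objective is an expected cost, the decision maker never has a reason to abandon that plan. With a risk-averse objective this may change, since the plan need not solve the problem faced at a later node. Much work has gone into identifying risk measures that exclude such behavior. Nested risk measures always admit an optimal policy that stays optimal, and under strict monotonicity all optimal policies do (Shapiro, 2017). Among law-invariant coherent measures of the total cost, only the expectation and the worst case have a nested form (Shapiro, 2012). Shapiro and Ugurlu (2016) and Shapiro and Li (2026) further study how risk measures and consistent policies are related.

A modeler, however, usually has one problem at hand and wants to know whether that problem is consistent. Homem-de-Mello and Pagnoncelli (2015) formalize this through the *inherited optimality property* (IOP): for each node, some optimal policy solves the subproblem at that node. They check the IOP on an inventory example by linear programming and sensitivity analysis, and offer the computation as an illustration of a systematic test. They also mention *strong consistency*, in which all optimal policies solve all subproblems, but expect it to be rare and hard to verify unless the optimum is unique. Related weak and strong notions appear in Xin et al. (2013).

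We determine the complexity of both checks. The main case is that of the *expected conditional risk measures* (ECRMs) of Homem-de-Mello and Pagnoncelli, which extend a proposal of Pflug and Ruszczyński (2005). Their Theorem 5.1 asserts that ECRMs always have the IOP on finite trees. A two-scenario example shows that this is false. Our results say more: unless P = NP, no condition checkable in polynomial time describes exactly the linear instances on which its conclusion holds. For stagewise independent data listed stage by stage, this impossibility needs no complexity assumption. Strong consistency of ECRMs, in contrast, can be tested with one subproblem per node.

Table 1 gives the classification for four ways of building a multi-period measure from a spectral risk measure $\rho$ with distortion $g$. The terms are defined in Section 2. The Conditional Value-at-Risk (CVaR) has a mixed distortion.

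| Formulation | IOP | Strong consistency |
|---|---|---|
| Expected conditional | NP-complete | In P |
| Total cost | Always holds if $\rho=\max$; otherwise NP-complete | In P if $g$ is strictly concave or affine; coNP-complete if $g$ is mixed |
| Separate | NP-complete | In P if $g$ is strictly concave; coNP-complete if $g$ is mixed; if $g$ is affine, in P for each fixed horizon and coNP-complete in general |
| Nested | Always holds | Always holds if $g$ is strictly increasing; in P if $\rho=\max$; otherwise coNP-complete |

Table 1: Linear instances on explicit trees, for a fixed computable $g$ with $\rho\ne\mathbb E$. The entries "always holds" are known. For $\rho=\mathbb E$ both properties always hold.

The closest earlier work known to us is that of Eckstein et al. (2016). They impose consistency through constraints and prove that the resulting three-stage *optimization* problem is NP-hard for CVaR and mean-semideviation. We ask whether the ordinary problem, which is easy to solve, is already consistent. Rudloff et al. (2014) measure the loss caused by inconsistency, and Iancu et al. (2015) prove hardness results for comparing inconsistent risk measures with nested ones. We are not aware of earlier work containing the classification above or the NEXP-completeness theorem. Devices borrowed from other areas are credited where they are used.

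Section 2 sets up the decision problems. Section 3 gives the counterexample and treats the inventory problem. Sections 4 and 5 deal with the IOP and with strong consistency, and Section 6 concludes.

## 2 Consistency

Consider a finite scenario tree with $T$ stages and positive rational probabilities. The root is in stage 1, and the subtree of a node includes the node itself. A *linear instance* attaches to each node $v$ a decision vector $x_v$, a linear cost $z_v(x)=c_v^\top x_v$, and linear constraints on $x_v$ and the decisions of its ancestors. All data are rational, and the set $X$ of feasible policies is nonempty and bounded. Costs that are affine in earlier decisions are obtained by adding a variable and an equation. Except in Section 4.2, the input lists every node.

A *distortion* is a concave nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It may jump at $0$. Given an ordering $\omega_1,\dots,\omega_N$ of a finite probability space, let $P_i=P(\{\omega_1,\dots,\omega_i\})$. The associated spectral risk measure is

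$$\rho(Z)=\max_{\text{orderings}}\ \sum_{i=1}^N Z(\omega_i)\,\big[g(P_i)-g(P_{i-1})\big].\tag{2.1}$$

Suppose two adjacent outcomes $\omega,\omega'$ have probabilities $p,p'$ and are preceded by mass $u$. Placing $\omega$ first instead of $\omega'$ changes the sum by

$$\big[Z(\omega)-Z(\omega')\big]\,\big[g(u+p)+g(u+p')-g(u)-g(u+p+p')\big].\tag{2.2}$$

The second factor is nonnegative, so any ordering along which $Z$ is nonincreasing attains the maximum. In particular, $\rho(Z)=\int_0^1 g(P(Z>t))\,dt$ when $0\le Z\le1$.

Every distortion is of exactly one of three types.

- It is *affine* if it is affine on $(0,1]$. Then $\rho=\lambda\mathbb E+(1-\lambda)\max$ for some $\lambda\in[0,1]$.
- It is *strictly concave* if it is affine on no open interval. An example is the Gini distortion $2t-t^2$.
- Otherwise it is *mixed*. An example is $\min\{t/(1-\alpha),1\}$ with $0<\alpha<1$, which gives $\mathrm{CVaR}_\alpha$.

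We call $g$ *computable* if it maps rationals to rationals in polynomial time. This is needed only for upper bounds on complexity.

Let $Z_\tau$ be the cost in stage $\tau$. For a node $v$ in stage $t$, write $\rho(\cdot\mid v)$ for $\rho$ under the conditional distribution at $v$. The four formulations are

$$\begin{aligned}
\text{total cost:}\quad&\mathbb F_v=\rho(Z_t+\dots+Z_T\mid v),\\
\text{separate:}\quad&\mathbb F_v=z_v+\textstyle\sum_{\tau>t}\rho(Z_\tau\mid v),\\
\text{nested:}\quad&\mathbb F_v=z_v+\rho\big((\mathbb F_u)_{u\text{ child of }v}\mid v\big),\\
\text{ECRM:}\quad&\mathbb F_v=z_v+\textstyle\sum_u P(u\mid v)\,\rho(Z_{t(u)+1}\mid u).
\end{aligned}$$

The last sum runs over the non-leaf nodes $u$ of the subtree of $v$, and $t(u)$ is the stage of $u$. At a leaf, $\mathbb F_v=z_v$. Up to costs already incurred, these are the conditional risk functions used by Homem-de-Mello and Pagnoncelli (2015). The ECRM built from CVaR is called $\mathbb E$-CVaR.

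The objective is $\mathbb F:=\mathbb F_{\mathrm{root}}$, and $X^*$ is the set of optimal policies. Put $h_v(x)=\mathbb F_v(z(x))$. Write $y\sim_v x$ if $y\in X$ agrees with $x$ outside the subtree of $v$. The value of the subproblem at $v$ and the *regret* there are

$$Q_v(x)=\min_{y\sim_v x}h_v(y),\qquad r_v(x)=h_v(x)-Q_v(x)\ \ge 0 .$$

Both $h_v$ and $Q_v$ are convex on $X$.

**Definition 2.1.** *An instance has the* IOP *if for every node $v$ there is $x\in X^*$ with $r_v(x)=0$. It is* strongly consistent *if $r_v(x)=0$ for every $v$ and every $x\in X^*$.*

For computable $g$, each $h_v$ is a maximum of linear functions with coefficients of polynomial length. We call them its *pieces*. A piece is specified by an ordering for each occurrence of $\rho$, and a piece active at a given point is found by sorting. Hence the epigraph of $h_v$ has a polynomial separation algorithm.

We use the following facts about polyhedra that have such an algorithm and whose defining inequalities have polynomial length (Grötschel et al., 1988, Chapter 6). Their vertices have polynomial length, and one can optimize a linear function or find a relative interior point in polynomial time. In particular, the optimal value and $Q_v(x)$ are computable in polynomial time.

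**Proposition 2.2.** *For computable $g$ and each of the four formulations, the IOP is in NP and strong consistency is in coNP.*

Proof: The function $(x,r)\mapsto r-Q_v(x)$ is concave and nonnegative on the polyhedron $\{(x,r):x\in X^*,\ r\ge h_v(x)\}$, and it increases along the only recession direction. If it vanishes somewhere, it therefore vanishes at a vertex. One such vertex for each $v$ certifies the IOP.

For strong consistency, note that

$$\max_{x\in X^*}r_v(x)=\max_{\ell}\ \max\{\ell(x)-h_v(y):\ x\in X^*,\ y\sim_v x\},\tag{2.3}$$

where $\ell$ runs over the pieces of $h_v$. The inner maximum is computable in polynomial time. A node and a piece for which it is positive certify a violation. □

**Remark 1:** If the optimal policy is unique, the two properties coincide and are checked by computing its regrets. Our hard instances therefore have many optimal policies. One may also ask for a single optimal policy with zero regret at all nodes. In each of our reductions for the IOP, the positive instances have such a policy, so the lower bounds cover that variant too.

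## 3 An inventory problem

### 3.1 Inconsistency of ECRMs

Take three stages, with two equally likely nodes $v,w$ in stage 2. At $v$ a number $s\in[0,1]$ is chosen. It costs $s$ in stage 2 and $-\kappa s$ in stage 3, whatever the outcome. All other costs are zero.

**Proposition 3.1.** *Let $\rho\neq\mathbb E$ be spectral. For a suitable rational $\kappa$, this instance violates the IOP under both the ECRM and the separate formulation.*

Proof: Since $g$ is concave and is not the identity, $g(1/2)>1/2$. Choose $1<\kappa<2g(1/2)$. The ECRM objective is $s[g(1/2)-\kappa/2]$, and the separate objective is $s[g(1/2)-\kappa(1-g(1/2))]$. Both are strictly increasing in $s$, so the optimal choice is $s=0$. In both cases $\mathbb F_v=(1-\kappa)s$ is strictly decreasing. □

For example, $\mathrm{CVaR}_{1/2}$ and $\kappa=3/2$ give the ECRM values $\mathbb F=s/4$ and $\mathbb F_v=-s/2$.

**Remark 2:** Proposition 3.1 contradicts Theorem 5.1 of Homem-de-Mello and Pagnoncelli (2015). Their passage from (5.5) to (5.6) moves the minimization inside the stage-$t$ risk measure, one realization at a time. However, the future term being minimized averages over all of those realizations. In the original objective, the current cost at $v$ has a risk-adjusted weight and the future cost has weight $P(v)$. The subproblem weighs the two equally.

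The theorem does hold if each $z_v$ is fixed by decisions made before $v$. A change of policy in the subtree of $v$ then changes $\mathbb F$ by exactly $P(v)$ times the change in $\mathbb F_v$.

### 3.2 Several products

Consider the inventory problem of Homem-de-Mello and Pagnoncelli (2015, Section 3) with several products. An amount $x_1^j\ge0$ of product $j$ is ordered at unit cost $c_j$, up to a given limit. It is sold in stages 2 and 3 at prices $s_2$ and $s_3$, where $0<c_j<s_2<s_3$. With demands $D_2^j,D_3^j$, the sales satisfy

$$0\le x_2^j\le\min\{D_2^j,\,x_1^j\},\qquad 0\le x_3^j\le\min\{D_3^j,\,x_1^j-x_2^j\}.$$

The products interact only through the risk measure.

**Theorem 3.2.** *Fix a rational $\alpha\in(0,1)$. Deciding the IOP for this problem under $\mathbb E$-CVaR at level $\alpha$ is NP-complete, even with two nodes in stage 2.*

Proof: Membership follows from Proposition 2.2. We reduce from the question of whether a graph $(V,E)$, with $E\ne\emptyset$, has an independent set of size $K$, where $1\le K\le|V|$. Set

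$$\beta=1-\alpha,\quad \varepsilon=\tfrac14\min\{\alpha,\beta\},\quad p=\varepsilon/|E|,\quad s_2=\tfrac12(1+\beta),\quad s_3=1 .$$

Stage 2 has nodes $v$ and $w$, with probabilities $\varepsilon$ and $1-\varepsilon$. Node $v$ has one child. Node $w$ has a child $e$ of conditional probability $p$ for each edge, and a child $o$ of conditional probability $1-\varepsilon$.

There is a product for each vertex $j$. Its demand is $1$ at $v$, $1$ at the child of $v$, and $2$ at each edge containing $j$. Its unit cost is $c_j=\varepsilon+(1-\varepsilon)\deg(j)\,p/\beta$. An additional product $0$ has demand $K$ at $w$, demand $2$ at $o$, and unit cost $1/4$. All other demands are zero, and the order limit is $K+2$. Every unit cost is at most $3/8<s_2$.

Write $x_j$ for the order of product $j$. For a vertex $j$, let $a_j$, $b_j$ and $y_{je}$ be its sales at $v$, at the child of $v$, and at $e$. Let $a_0$ and $b_0$ be the sales of product $0$ at $w$ and $o$.

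We first identify $X^*$. Recall that $\mathrm{CVaR}_\alpha(Z)$ is the maximum of $\sum_\omega q_\omega Z(\omega)$ over probability vectors with $q_\omega\le P(\omega)/\beta$. We bound the objective below by choosing

$$q_v=\varepsilon/s_2,\quad q_w=1-\varepsilon/s_2\quad\text{at the root},\qquad q_e=p/\beta,\quad q_o=1-\varepsilon/\beta\quad\text{at }w.$$

The weights $q_v,q_w,q_o$ lie strictly between their bounds, and each $q_e$ is at its upper bound. So the bound is tight exactly when the costs at $v$ and $w$ are equal and no edge has a smaller cost than $o$. That is,

$$\sum_{j\in V}a_j=a_0,\qquad y_{ie}+y_{je}\le b_0\quad(e=\{i,j\}\in E).\tag{3.1}$$

The lower bound equals

$$\sum_{j\in V}\Big[\varepsilon(x_j-a_j-b_j)+\frac{(1-\varepsilon)p}{\beta}\sum_{e\ni j}(x_j-y_{je})\Big]+\Big[\frac{x_0}4-(s_2-\varepsilon)a_0-(1-\varepsilon)q_ob_0\Big].$$

The vertex terms are nonnegative, and both $s_2-\varepsilon$ and $(1-\varepsilon)q_o$ exceed $1/4$. The bound is thus minimized exactly when

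$$a_j+b_j=x_j,\quad y_{je}=x_j\ \ (e\ni j),\quad a_0=K,\quad b_0=2,\quad x_0=K+2.\tag{3.2}$$

Conditions (3.1) and (3.2) can be met together, with $x_j=1$ and $a_j=K/|V|$. They therefore describe $X^*$.

An optimal policy sells as much as possible at every leaf, and withholding product $0$ at $w$ cannot increase later sales. Hence its regret is zero except possibly at $v$. At $v$ we have $0\le x_j\le2$ and $0<s_2<s_3$. The unique best sales are then $b_j=\min\{x_j,1\}$ and $a_j=(x_j-1)_+$. Consequently the IOP holds if and only if there is $x\in[0,2]^V$ with

$$x_i+x_j\le2\quad(\{i,j\}\in E),\qquad\sum_{j\in V}(x_j-1)_+=K.$$

For such an $x$, the set $\{j:x_j>1\}$ is independent and has at least $K$ elements. Conversely, twice the indicator of an independent set of size $K$ is a solution. □

## 4 The inherited optimality property

### 4.1 Explicit scenario trees

On general linear instances, a single violation of the IOP is enough to make it hard to decide. The next theorem needs no special form of risk measure. Its use of $\min\{x_i,1-x_i\}$ to detect integrality is standard in bilevel programming (Jeroslow, 1985; Hansen et al., 1992).

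**Theorem 4.1.** *Fix a tree and, for each node $u$, a real-valued convex function $\mathbb F_u$ of the node costs. Suppose some linear instance on this tree violates the IOP at a node $v$. Then there is $\delta>0$ such that it is NP-hard to distinguish the following cases, for linear instances on the same tree with node costs in a fixed bounded set:*

*(i) some optimal policy has zero regret at every node;*

*(ii) every policy within $\delta$ of optimal has regret at least $\delta$ at $v$.*

Proof: In the given instance, let $x$ minimize $h_v$ over $X^*$, and let $y\sim_v x$ attain $Q_v(x)<h_v(x)$. Every point of the segment from $x$ to $y$, other than $x$, has a smaller value of $h_v$ and hence lies outside $X^*$. By convexity, the objective increases strictly along the segment, and $h_v$ decreases strictly along an initial part of it.

Divide that part into thirds. This gives cost vectors $z^0$ and $d$, with $d$ supported on the subtree of $v$, such that

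$$\mathbb F(z^0-d)<\mathbb F(z^0),\qquad\mathbb F_v(z^0+d)>\mathbb F_v(z^0+2d).$$

By continuity we may take $z^0$ and $d$ rational. Convexity now gives

$$\mathbb F(z^0+sd)\text{ is strictly increasing and }\mathbb F_v(z^0+sd)\text{ is strictly decreasing in }s\in[0,1].\tag{4.1}$$

Take a 3SAT formula with $n$ variables and three literals per clause. The root chooses $x\in[0,1]^n$ so that the literal values ($x_i$ or $1-x_i$) in each clause sum to at least $1$. The point with all coordinates $1/2$ is feasible. Node $v$ chooses $s\in[0,1]$ and $m\in[0,1]^n$ subject to

$$m_i\le x_i,\qquad m_i\le1-x_i,\qquad s\le3\textstyle\sum_i m_i .$$

The node costs are $z^0+sd$, so the optimal policies are those with $s=0$.

A satisfying assignment $x$ forces $s=0$. No later decision can then change any cost, and (i) holds.

Suppose the formula is unsatisfiable. Each clause has a literal of value at least $1/3$. If $\min\{x_i,1-x_i\}<1/3$ for all $i$, rounding $x$ would satisfy the formula. Hence $s=1$ is available at $v$ for every feasible $x$. Let $\delta$ be the smaller of

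$$\mathbb F(z^0+d/2)-\mathbb F(z^0)\quad\text{and}\quad\mathbb F_v(z^0+d/2)-\mathbb F_v(z^0+d).$$

A policy within $\delta$ of optimal has $s\le1/2$, so (ii) holds. □

We next show that violations occur on very small trees. For the total cost, this is a version of the incompatibility found by Shapiro (2012).

**Lemma 4.2.** *Let $\rho$ be spectral. Consider the ECRM or separate formulation with $\rho\ne\mathbb E$, or the total-cost formulation with $\rho\notin\{\mathbb E,\max\}$. There are a three-stage tree generated by two independent binary variables, a stage-2 node $v$, and rational $z^0,d$, with $d$ supported on the subtree of $v$, that satisfy (4.1).*

Proof: Proposition 3.1 covers the first two formulations. For the total cost, give $v$ probability $\pi$ and its children conditional probabilities $p$ and $1-p$. All costs occur in stage 3. The children of $v$ have costs $2+\sigma(1-\kappa)s$ and $-\sigma\kappa s$, where $\sigma=\pm1$ and $0<\kappa<1$. The other two leaves both have cost $-4$, or both have cost $4$.

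Of the weight that (2.1) gives to the children of $v$, the first child receives the share

$$\gamma=\frac{g(\pi p)}{g(\pi)}\qquad\text{or}\qquad\gamma=\frac{g(1-\pi+\pi p)-g(1-\pi)}{1-g(1-\pi)},$$

respectively, provided the denominator is positive. The slope of $\mathbb F$ in $s$ has the sign of $\sigma(\gamma-\kappa)$, and the slope of $\mathbb F_v$ is $\sigma(g(p)-\kappa)$. If $\gamma\ne g(p)$, a rational $\kappa$ between them and the appropriate $\sigma$ give (4.1).

Suppose the first share equals $g(p)$ for all rational $\pi,p\in(0,1)$. Since $g$ is positive and continuous on $(0,1]$, we get $g(t)=t^\theta$ there. The excluded cases are $\theta=0$ and $\theta=1$, so $0<\theta<1$. The second share then tends to $p\ne g(p)$ as $\pi\to0$. □

Together with Proposition 2.2 and Theorem 4.1, the lemma proves the NP-completeness entries of Table 1, with three stages and four scenarios. The other entries of that column are Theorem 4.1 and Corollary 4.2 of Homem-de-Mello and Pagnoncelli (2015).

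### 4.2 Stagewise independent data

In many applications the random vectors $\xi_t$ are independent. The input then lists the constraints and the distribution of $\xi_t$ once per stage. We call such an input *compact*. Recall that NEXP is the class of problems solvable in nondeterministic exponential time.

The following reduction encodes exponentially many truth values in one first-stage number. It combines the bisection argument of Savitch (1970) with a linear relaxation of an iterated tent map. Such relaxations appear in Beach et al. (2022), and Sugishita and Carvalho (2025) use a scalar encoding to prove NP-hardness in bilevel programming.

Let $\tau(y)=\min\{8y,\,8-8y,\,1\}$. A *chain* is a sequence $y_0,\dots,y_M$ in $[0,1]$ with $y_{i+1}\le\tau(y_i)$. These are linear constraints. The *weight* of the chain is $\sum_{i=1}^M32^{-i}y_i$. The *orbit* of $y_0$ is the chain with $y_{i+1}=\tau(y_i)$ for all $i$, and $A(y_0)$ denotes its weight.

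**Lemma 4.3.** *The orbit is the unique chain of maximum weight starting at $y_0$.*

Proof: A maximum exists by compactness. In any chain other than the orbit, take the last $i$ with $\Delta:=\tau(y_{i-1})-y_i>0$. Raise $y_i$ by $\Delta$ and recompute the later terms by iterating $\tau$. Then $y_{i+j}$ changes by at most $8^j\Delta$. The weight increases by at least $32^{-i}\Delta\,(1-\sum_{j\ge1}4^{-j})>0$. □

**Theorem 4.4.** *In each case of Lemma 4.2, deciding the IOP for compact linear instances, with $T$ part of the input, is NEXP-hard. This holds even if each $\xi_t$ is binary and enters only the right-hand side. For computable $g$ the problem is NEXP-complete.*

Proof: Membership follows by expanding the tree and applying Proposition 2.2.

For hardness we use Succinct 3SAT, which is NEXP-complete (Papadimitriou and Yannakakis, 1986; Papadimitriou, 1994, Chapter 20). Its input is a Boolean circuit describing a formula with $M=2^n$ clauses and variables numbered $0,\dots,M-1$. Given the number of a clause, the circuit outputs the indices and signs of its three literals. The question is whether the formula is satisfiable.

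*The instance.* Stage 1 chooses $(y_0,a)\in[0,1]^2$, and stage 2 chooses $s\in[0,1]$. The variables $\xi_2,\xi_3$ and the costs $z^0+sd$ are those of Lemma 4.2. All later costs are zero, so (4.1) remains valid. The next $n$ stages reveal fair bits that name a clause. A final $n$ stages make a continuation feasible exactly when both of the following exist:

(a) a chain starting at $y_0$, of weight $a$, with $y_M=1/2$, in which the literal values ($y_i$ or $1-y_i$) of the named clause sum to at least $7/8$;

(b) a chain $y'$ starting at $y_0$, of weight $a+s$.

*Implementation.* Each random bit is copied into a variable by an equation. Boolean gates on such variables are enforced exactly by linear constraints. For instance, $c=b\wedge b'$ is expressed by $c\ge0$, $c\le b$, $c\le b'$ and $c\ge b+b'-1$. A linear constraint on bounded variables can be made conditional on a computed bit by the usual big-$M$ device.

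Introduce partial weights satisfying $a_M=0$ and $a_i=(y_{i+1}+a_{i+1})/32$, so that $a_0$ is the weight. Do the same for $y'$, and put $R_i=(y_i,a_i,y_i',a_i')\in[0,1]^4$.

Once the clause is known, the policy announces three literal values in $[0,1]$ with sum at least $7/8$. It also chooses $R_0$ and $R_M$, subject to the boundary conditions in (a) and (b). We then repeat the following step $n$ times. The policy holds the records at the two ends of an interval and chooses the record at its midpoint. A new fair bit selects one half, and conditional equations copy the end records of that half.

After $n$ steps the policy holds $R_i$ and $R_{i+1}$, where $i$ is the number spelled by these bits. We impose the chain and partial-weight constraints between them. If $i$ is the index of a literal of the clause, we also require its announced value to equal $y_i$ or $1-y_i$, according to its sign.

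Each interior index is the midpoint of exactly one dyadic interval. A policy below a clause node therefore specifies one complete sequence $R_0,\dots,R_M$. It is feasible in all scenarios exactly when this sequence and the announced values witness (a) and (b). The instance has $2n+3$ stages and polynomial size. It is feasible, with $s=0$ and all chain terms equal to $1/2$. By (4.1), the optimal policies are the feasible ones with $s=0$ at $v$.

*Satisfiable formulas.* Take a satisfying assignment. Put $y_M=1/2$ and, going backward, set $y_i=1-y_{i+1}/8$ if variable $i$ is true and $y_i=y_{i+1}/8$ otherwise. This is an orbit, and each true literal has value at least $7/8$. With $a=A(y_0)$, it satisfies (a) for every clause and (b) for $s=0$. By Lemma 4.3, (b) is impossible for $s>0$. No later decision can change any cost, so we have an optimal policy with zero regret everywhere.

*Unsatisfiable formulas.* Suppose a feasible policy has $a=A(y_0)$. By Lemma 4.3, the chain in (a) is then the same orbit for all clauses. No $y_i$ with $i<M$ lies in $[1/8,7/8]$, since the orbit would continue $1,0,0,\dots$ and could not end at $1/2$. Declare variable $i$ true if $y_i>7/8$. A false clause would have literal sum below $3/8$, so this assignment satisfies the formula, a contradiction.

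Thus every optimal policy has $a<A(y_0)$. Using the orbit in (b), it can switch at $v$ to $s=A(y_0)-a\in(0,1]$. This strictly lowers $\mathbb F_v$, so the IOP fails. □

Since NP $\ne$ NEXP by the nondeterministic time hierarchy theorem, the IOP for compact instances has neither a polynomial algorithm nor certificates checkable in polynomial time. These instances lack relatively complete recourse, and their regrets can be extremely small. Unlike Theorem 4.1, Theorem 4.4 concerns exact verification only.

## 5 Strong consistency

### 5.1 Polynomial cases

The regret is a difference of convex functions. For ECRMs, however, its first term is affine on the optimal set.

**Theorem 5.1.** *Consider either an ECRM built from real-valued convex risk measures, which may differ between stages, or a total-cost or separate formulation with a strictly concave distortion. Let $\bar x$ be any point in the relative interior of $X^*$. The instance is strongly consistent if and only if $r_v(\bar x)=0$ for every node $v$.*

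Proof: We show that each $h_v$ is affine on $X^*$. The objective is constant on $X^*$. If a sum of convex functions is constant on a convex set, each summand is affine there.

For an ECRM, it follows that each term $\rho(Z_{t(u)+1}\mid u)$ is affine on $X^*$. The function $h_v$ is $z_v$ plus a linear combination of these terms.

Next let $g$ be strictly concave, and suppose $\rho$ is affine on the segment between $Z$ and $Z'$. An ordering that attains (2.1) for $(Z+Z')/2$ must attain it for both $Z$ and $Z'$. The second factor in (2.2) is now positive, so both $Z$ and $Z'$ are nonincreasing along this ordering. They remain so after restricting to the outcomes below $v$ and subtracting constants. Hence the conditional risk at $v$ is also affine on the segment. Applying this to the total cost, or to each stage cost, proves the claim for the other two formulations.

It follows that $r_v=h_v-Q_v$ is concave and nonnegative on $X^*$. For any $x\in X^*$ we can write $\bar x=\theta x+(1-\theta)x'$ with $x'\in X^*$ and $0<\theta<1$. Then $r_v(\bar x)\ge\theta\,r_v(x)$, which proves the theorem. □

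The proof explains the asymmetry between the two properties. Strong consistency asks for the maximum of a concave function over $X^*$, whereas the IOP asks for its minimum.

**Corollary 5.2.** *For computable $g$, strong consistency can be decided, and $\max_{x\in X^*}r_v(x)$ computed for every $v$, in polynomial time in the following cases:*

*(i) ECRMs;*

*(ii) total-cost and separate formulations with $g$ strictly concave;*

*(iii) the total-cost formulation with $g$ affine, the separate formulation with $g$ affine and $T$ fixed, and the nested formulation with $\rho=\max$.*

Proof: In (i) and (ii), compute $\bar x$ and a piece $\ell$ of $h_v$ active there. On $X^*$, the function $h_v-\ell$ is affine, nonnegative and zero at $\bar x$, so it vanishes. This one piece suffices in (2.3).

In (iii), let $N$ be the number of nodes. Since $\rho=\lambda\mathbb E+(1-\lambda)\max$, the function $h_v$ has at most $N$ distinct pieces for the total cost and at most $N^T$ for the separate formulation. We enumerate them in (2.3). The nested and total-cost formulations coincide when $\rho=\max$. □

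If $g$ is strictly increasing, all weights in (2.1) are positive. In the nested formulation, a strict improvement at a node then passes up to the root, so strong consistency always holds. This is the strict monotonicity argument of Shapiro (2017).

### 5.2 Hard cases

We use the following consequence of the PCP theorem (Arora et al., 1998). There are constants $0<\sigma_0<\sigma_1\le1$ for which it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $\sigma_1n$ from those with none larger than $\sigma_0n$. For a graph $G$, put

$$S(G)=\{x\in[0,1]^n:\ x_i+x_j\le1\text{ for every edge }\{i,j\}\}.$$

This polytope contains the indicator of every independent set. For each $x\in S(G)$, the set $\{i:x_i>1/2\}$ is independent.

**Theorem 5.3.** *Let $g$ be mixed. Strong consistency is coNP-hard for the total-cost and separate formulations. If in addition $g$ is not strictly increasing, it is also coNP-hard for the nested formulation. These statements hold for three-stage instances that have the IOP.*

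Proof: Let $(a,b)\ne(0,1)$ be a maximal open interval on which $g$ is affine. In the nested case, take the one on which $g=1$. If $b<1$, put $\varphi=g$ and $\varsigma=1$. If $b=1$, put $\varphi(t)=1-g(1-t)$ and $\varsigma=-1$. For $0\le W\le1$ we have in both cases

$$\rho(\varsigma W)=\varsigma\int_0^1\varphi\big(P(W>t)\big)\,dt.\tag{5.1}$$

The function $\varphi$ is concave or convex, and has a maximal interval of affinity $(a_0,b_0)$ with $b_0<1$. Fix rationals $u\in(a_0,b_0)$ and $0<\mu<\min\{b_0-u,\,1-b_0\}$. Then fix a rational $p>0$ with

$$u+\mu\sigma_0+2p<b_0<u+\mu\sigma_1+2p.\tag{5.2}$$

Note that $u+\mu+2p<1$. None of these constants depends on the graph.

The root chooses $x\in S(G)$, and a stage-2 node $v$ chooses $s\in[0,1/8]$. The children of $v$ carry the following values of a random variable $W$.

| Value of $W$ | $1$ | $x_i$, for $i=1,\dots,n$ | $3/4+s$ | $3/4-s$ | $0$ |
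|---|---|---|---|---|---|
| Conditional probability | $u$ | $\mu/n$ each | $p$ | $p$ | the rest |

Their costs are $\varsigma(W-\mathbb E[W\mid v])\in[-1,1]$. Fix rationals $a<a'<b'<b$ and give $v$ probability $b'-a'$. Two more stage-2 nodes have probabilities $a'$ and $1-b'$. Each has one child, of cost $2$ and $-2$ respectively. All other costs are zero.

For the total-cost and separate formulations, the children of $v$ occupy the range $[a',b']$ of cumulative probability, where $g$ is affine. Their mean cost is zero, so the objective is constant. For the nested formulation it equals $2$, because $g(a')=1$. Thus every feasible policy is optimal, and the IOP holds. Strong consistency holds if and only if $\mathbb F_v$ does not depend on $s$, for every $x\in S(G)$.

The mean of $W$ does not depend on $s$. Let $I(s)$ be the integral in (5.1), taken conditionally on $v$, and let $m(t)=u+\frac\mu n|\{i:x_i>t\}|$. Then

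$$I(s)-I(0)=\int_{3/4}^{3/4+s}\big[\varphi(m(t)+p)-\varphi(m(t))\big]dt-\int_{3/4-s}^{3/4}\big[\varphi(m(t)+2p)-\varphi(m(t)+p)\big]dt.$$

Suppose no independent set is larger than $\sigma_0n$. For $t>1/2$ we have $u\le m(t)\le u+\mu\sigma_0$. By (5.2), every argument of $\varphi$ above lies in $(a_0,b_0)$. The two integrands are the same constant, so $I(s)=I(0)$.

Suppose instead that $x$ is the indicator of an independent set of size at least $\sigma_1n$. Then $m(t)$ is a constant $m$ on $(0,1)$, with $a_0<m<b_0<m+2p<1$, and

$$I(s)-I(0)=s\,\big[2\varphi(m+p)-\varphi(m)-\varphi(m+2p)\big].$$

If the bracket were zero, the concave or convex function $\varphi$ would be affine on $[m,m+2p]$. This contradicts the maximality of $(a_0,b_0)$. Hence strong consistency fails. □

A distortion that is not strictly increasing is either mixed or gives $\rho=\max$, so the nested row of Table 1 is complete. The remaining case includes the sum of stagewise worst cases used by Homem-de-Mello and Pagnoncelli (2015, Section 3.3).

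**Proposition 5.4.** *Let $\rho=\lambda\mathbb E+(1-\lambda)\max$ with $0\le\lambda<1$. If $T$ is part of the input, strong consistency is coNP-hard for the separate formulation, even with three scenarios.*

Proof: It is NP-complete to decide whether an $n$-vertex graph has an independent set of size greater than $n/2$. This follows from the usual problem by adding isolated or universal vertices.

Fix a rational $\kappa\in(0,1-\lambda)$ and let $T=n+2$. The root chooses $x\in S(G)$ at no cost. Stage 2 has equally likely nodes $v$ and $w$. Node $w$ has cost $0$ and starts a path with cost $2$ in every later stage. Node $v$ chooses $s\in[0,1]$ at cost $\kappa s$. It starts two equally likely paths, whose costs in stage $i+2$ are $\pm(x_i-1/2-s)$.

In every stage after the second, the mean cost is $1$ and the maximum is $2$. The optimal policies are therefore those with $s=0$. On the other hand,

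$$\mathbb F_v=\kappa s+(1-\lambda)\sum_{i=1}^n\big|x_i-\tfrac12-s\big|.$$

This is convex in $s$, with right derivative $\kappa+(1-\lambda)\big(n-2|\{i:x_i>1/2\}|\big)$ at $0$. The derivative is negative for some $x\in S(G)$ exactly when $G$ has an independent set of size greater than $n/2$. □

## 6 Conclusions

Weakening a definition of consistency need not make it easier to check. For $\mathbb E$-CVaR at a fixed rational level in $(0,1)$, the inherited optimality property is NP-complete on explicit trees and NEXP-complete for compact stagewise independent inputs. Strong consistency is decidable in polynomial time on explicit trees, and hence in exponential time for compact inputs.

For a user of ECRMs, the resulting test is simple. One computes an optimal policy in the relative interior of the optimal set and solves the subproblem at each node. If that policy passes, all optimal policies pass. If it fails, deciding whether another optimal policy would pass is intractable in general.

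Table 1 settles both questions on explicit trees for spectral risk measures with computable distortions. We have not classified strong consistency for non-spectral measures such as the mean-semideviation, beyond the ECRM criterion of Theorem 5.1. We have also not determined its exact complexity for compact inputs.
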